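# Discarding Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker starts with no alternatives, searches for them, and experiments with those she finds. Fershtman and Pavan show that, under a stationary or improving search technology, she loses nothing by discarding her old arms at each search. I ask how much she loses when the technology deteriorates. Suppose that new arms come from a fixed distribution, and that each successful search makes later searches costlier and less likely to succeed, on a known schedule. Then discarding retains at least a fraction α ≈ 0.745 of the optimal discounted payoff, and loses at most b ≈ 0.111 times the total fall in the search index. Both constants are best possible uniformly in the discount factor, and no waiting list of fixed size improves them. The bounds allow irreversible choice. For history-dependent technologies whose value never rises, whatever the outside option, the exact guarantee is 1/2.

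## Motivation

In Fershtman and Pavan (2019, 2025), henceforth FP, a decision maker (DM) chooses each period between pulling a known arm and searching for new ones. If the search technology is stationary or improving, search is *replacement*: old arms are never used again. If it deteriorates, old arms wait in the consideration set and may be resumed.

Often they do not wait. **What is the option to keep them worth?**

**Examples.**

- A firm that reopens a vacancy loses its current applicants, and each new round is harder to fill.
- A laboratory that turns to a new idea dismantles the old experiment, and ideas are getting harder to find.

### This Paper

The DM starts with no arms. Call a technology *depleting* if arms come from a fixed distribution, while the cost of search rises and its success probability falls with the number of past successes.

- Under a depleting technology, the best replacement policy earns at least α ≈ 0.745 times the optimum. Its loss is at most b ≈ 0.111 times the total fall in the search index (Theorem 1). The second bound reduces to FP's exact result when the technology is stationary.
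- Neither constant can be improved, even if the DM may keep any fixed number of old arms (Theorem 2).
- If deterioration is random but never brings good news, the exact guarantee is 1/2. A nonincreasing search index alone guarantees nothing (Theorem 3).

All lower bounds allow irreversible choice, without FP's "better-later-than-sooner" condition.

### Difficulties

1. The constant α comes from optimal stopping of identically distributed variables. Successive searches are not identically distributed, and for general independent variables the constant is 1/2.
2. The DM cannot choose the order in which her search opportunities arrive.
3. With irreversible choice, the optimal policy need not be an index policy.
4. The bound depends on how the technology wears out. It fails if unsuccessful searches also deplete it (Proposition 2).

The main new step compares the DM with someone who faces a stationary stream of offers with the same distribution of the best offer. I show that depletion makes replacement at least as profitable as optimal stopping in that stream.

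### Literature

- **Endogenous sets of arms.** FP, Keller and Oldale (2003) and Greminger (2022) characterize optimal policies when old arms remain available. Farias and Madan (2011) bound the cost of never returning to an arm, for an exogenous set and a finite horizon.
- **Search as a prophet problem.** Kleinberg, Waggoner and Weyl (2016) and Esfandiari et al. (2019) reduce Pandora's problem without recall to prophet inequalities. Bowers, Lindgren and Waggoner (2025) do so for controlled search processes. In a fixed order these results give 1/2. My Lemma 1 adapts this idea, using the retirement values of Whittle (1980) and the upper bound of Brown and Smith (2013).
- **Identical distributions.** The constant α is due to Hill and Kertz (1982), Kertz (1986) and Correa et al. (2021). Allaart (2007) treats Poisson arrivals. With the reductions above, α applies to a fixed number of identical boxes with a constant cost. I know of no earlier bound above 1/2 for the depleting class.
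- **Beyond identical distributions.** Li (2026), and the concurrent work cited there, obtains α when the gambler chooses the order. Li's Proposition 7.2 shows that the comparison with a stationary stream fails in general. Kim and Perchet (2026) show that discounted i.i.d. rewards can reduce the guarantee against a prophet to 1/2. My benchmark is a DM who must also pay and wait for each search.

### Plan

Sections 1–3 give the model, the main results and the dynamics. Section 4 proves the main theorem from four lemmas. Sections 5 and 6 give applications and extensions. The remaining proofs are in the Appendix.

## 1. Model

### Environment

Time is discrete and the discount factor is $\delta\in(0,1)$. Payoffs are discounted sums multiplied by $1-\delta$. Each period the DM acts on an arm in hand, searches, or opts out and receives zero. She starts with no arms.

### Physical arms

The arms found by one search form a *batch*. A batch is a controlled Markov chain with a countable state space and finitely many actions in each state. Batches evolve independently and are frozen when not in use. The empty batch has no actions.

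Action $a$ in state $x$ yields a payoff $\pi(x,a)$ and has discounted transition weights $Q(x'|x,a)\ge0$ of total mass $|Q|\le\delta$. Payoffs are bounded: $|\pi|\le(1-|Q|)C$ for a constant $C$.

- For a **pull**, $\pi$ is $1-\delta$ times the expected reward and $Q$ is $\delta$ times the transition probability. Arms that can only be pulled are *ordinary*.
- For an **irreversible choice**, $\pi$ is the flow payoff of the chosen arm and $Q=0$.

For $M\ge0$, let $h_x(M)$ be the value of controlling batch $x$ alone, with the option to retire for the annuity $M$. Then

$$h_x(M)\ge \pi(x,a)+\sum_{x'}Q(x'|x,a)\,h_{x'}(M)\quad\text{for every }a. \tag{1}$$

The function $h_x$ is a supremum of affine functions with slopes in $[0,1]$, and $h_x(M)=M$ for $M\ge C$. Its right derivative $\varphi_x$ is therefore the distribution function of a variable $X_x\in[0,C]$, and

$$h_x(M)=\mathbb E\max\{X_x,M\}=M+\int_M^\infty(1-\varphi_x).$$

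For ordinary arms, $\varphi_x(v)$ is the quantity $\mathbb E\delta^{\kappa(v)}$ in FP's payoff formula. Write $\sigma_x(M)=h_x(M)-M$. This surplus is nonnegative and nonincreasing in $M$.

### Search technology

The technology has a state $\omega$ in a countable set. A search takes one period and has bounded expected cost $c(\omega)\ge0$. It draws a batch $x$ and a new state $\omega'$ from a joint law that depends only on $\omega$.

**Definition.** The technology is *depleting* if its state is the number $m$ of past successes and the following hold.

- A search costs $c_m$ and succeeds with probability $p_m$, where $c_m$ is nondecreasing and $p_m$ is nonincreasing.
- A success brings a batch drawn from a fixed distribution. A failure brings nothing and leaves $m$ unchanged.

For a depleting technology, let $h$ and $\varphi$ be the averages of $h_x$ and $\varphi_x$ over that distribution.

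### States and policies

A *replacement policy* never acts on a batch after launching a later search. It may alternate freely among the arms of the latest batch.

Let $\mathcal V$ be the optimal payoff and $\mathcal R$ the best payoff from a replacement policy. With no arms in hand, the replacement value is the unique bounded solution of

$$\mathcal R(\omega)=\max\bigl\{0,\ -(1-\delta)c(\omega)+\delta\,\mathbb E_\omega\, h_x(\mathcal R(\omega'))\bigr\}. \tag{2}$$

The right side is a monotone contraction.

I repeatedly use the standard verification principle. Call a nonnegative function $\Psi$ of the overall state a *supersolution* if, for every feasible action, it is at least the current payoff plus the discounted expected value of $\Psi$. A supersolution bounds the payoff of every policy. Opting out always satisfies the required inequality.

## 2. Optimal Replacement Policy

### Index for search

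For a depleting technology, define

$$\mathcal G_m=\min\bigl\{M\ge0:\ \delta p_m\,(h(M)-M)\le(1-\delta)(M+c_m)\bigr\}.$$

This is the smallest annuity that the DM would accept rather than search once more. It is FP's search index, truncated at zero. It is nonincreasing in $m$, with limit $\mathcal G_\infty$.

### Two constants

Let $J(y)=1-y+y\log y$, which decreases from $J(0)=1$ to $J(1)=0$. For $z\in(0,1]$, define $\beta(z)>1$ by

$$\int_0^z\frac{dy}{\beta(z)-J(y)}=1 .$$

The solution is unique because the integral falls from $\infty$ to $0$ as $\beta$ runs over $(1,\infty)$. The function $\beta$ is continuous and increasing, with $\beta(0+)=1$. Hence exactly one $z^*\in(0,1)$ satisfies $\beta(z^*)-1=J(z^*)$. Set

$$\alpha=1/\beta(1)\approx0.745,\qquad b=J(z^*)\approx0.111 .$$

### The value of keeping old arms

**Theorem 1.** *For every discount factor and every depleting technology,*

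$$\mathcal R\ge\alpha\,\mathcal V\qquad\text{and}\qquad \mathcal V-\mathcal R\le b\,(\mathcal G_0-\mathcal G_\infty).$$

A *$k$-list policy* carries at most $k$ arms through each search. Replacement is the case $k=0$.

**Theorem 2.** *Fix $k\ge0$ and $\eta>0$. There are a discount factor and a depleting technology, with free search and ordinary arms, for which every $k$-list policy earns less than $(\alpha+\eta)\mathcal V$. There is another such instance in which every $k$-list policy loses more than $(b-\eta)(\mathcal G_0-\mathcal G_\infty)$.*

If each search revealed one constant reward, keeping the best arm would be enough. With changing rewards, the value of the consideration set can be spread over arbitrarily many arms.

## 3. Dynamics

Write $\mathcal R_m$ for the replacement value after $m$ successes. With ordinary arms, the best replacement policy pulls the highest-index arm of the current batch while that index exceeds $\mathcal R_m$. It then searches, or stops if $\mathcal R_m=0$.

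Lemma 1 below gives $\mathcal G_\infty\le\mathcal R_m\le\mathcal G_m$. A DM who cannot come back therefore holds her current arms to a lower standard than FP's index policy does.

When the standard never falls, nothing is lost. This form of FP's result needs no restriction on irreversible choice.

**Proposition 1.** *For any technology, if $\mathcal R(\omega')\ge\mathcal R(\omega)$ whenever $\omega'$ can follow $\omega$, then $\mathcal V=\mathcal R$.*

*Proof.* With batches $S$ in hand, let $\Psi=\mathcal R(\omega)+\sum_{x\in S}\sigma_x(\mathcal R(\omega))$. Actions on a batch satisfy the supersolution inequality by (1). Search satisfies it by (2) and the monotonicity of $\sigma_x$. Take $S=\varnothing$. ∎

## 4. Proof of Main Theorem

### Road map

1. Bound $\mathcal V$ by an expected maximum, and write $\mathcal R$ as an optimal stopping value.
2. Show that depletion orders the variables being stopped.
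3. Use that order to compare $\mathcal R$ with the value of a stationary stream.
4. Bound the loss in the stationary stream.

### Step 1: Payoffs

Searching until the next success has expected discount factor $\delta_m$. Doing so and then using the batch against the annuity $M$ yields $T_m(M)$, where

$$\delta_m=\frac{\delta p_m}{1-\delta+\delta p_m},\qquad T_m(M)=\delta_m h(M)-(1-\delta_m)c_m .$$

The sequence $\delta_m$ is nonincreasing and at most $\delta$. For $M\ge0$, we have $T_m(M)\le M$ exactly when $M\ge\mathcal G_m$.

Define a distribution function on $[0,\infty)$ by

$$F_m(v)=\begin{cases}\delta_m\varphi(v),& v<\mathcal G_m,\\ 1,& v\ge \mathcal G_m.\end{cases}$$

If $\mathcal G_m>0$, then $T_m(\mathcal G_m)=\mathcal G_m$. Integrating $T_m'=\delta_m\varphi$ gives

$$T_m(M)=M+\int_M^\infty(1-F_m)\qquad(0\le M\le\mathcal G_m). \tag{3}$$

**Lemma 1.** *We have*

$$\mathcal V\le\int_0^\infty\Bigl(1-\prod_{m\ge0}F_m\Bigr),\qquad \mathcal R_m=\mathcal R_{m+1}+\int_{\mathcal R_{m+1}}^\infty(1-F_m),\qquad \mathcal G_\infty\le\mathcal R_m\le\mathcal G_m .$$

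### Step 2: Depletion thins the upper tail first

Fix $B\ge1$. For each $m$ with $\mathcal G_m>0$, let

$$\lambda_m(v)=\bigl(\min\{-\log\varphi(v),B\}-\log\delta_m\bigr)\mathbf 1\{v<\mathcal G_m\},\qquad L_m(u)=\int_u^\infty\lambda_m .$$

Each $\lambda_m$ is bounded and nonincreasing, and $e^{-\lambda_m}$ decreases to $F_m$ as $B\to\infty$. One can read $\lambda_m(v)$ as the rate at which offers above $v$ arrive in stage $m$.

**Lemma 2.** *For $i<j$ with $\mathcal G_j>0$, and $0\le u<u'$,*

$$L_j(u')\,L_i(u)\le L_j(u)\,L_i(u'). \tag{4}$$

Thus later stages carry a smaller share of the surplus above a high standard than of the surplus above a low one.

### Step 3: Comparison with a stationary stream

Fix $\underline v<\bar v$. Let $\Lambda\ge0$ be bounded and vanish from $\bar v$ on. Suppose that $K(u)=\int_u^\infty\Lambda$ is positive on $[\underline v,\bar v)$. Define $r(\Lambda)\in(\underline v,\bar v)$ by

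$$\int_{\underline v}^{r(\Lambda)}\frac{du}{K(u)}=1 .$$

It exists because $K$ is Lipschitz and $K(\bar v)=0$. It is the value of optimally stopping a stationary Poisson stream with tail rate $\Lambda$, one unit of time, and fallback $\underline v$.

**Lemma 3.** *Let $\lambda_0,\dots,\lambda_{N-1}$ be bounded, nonnegative, nonincreasing functions on $[\underline v,\infty)$ that vanish from $\bar v$ on. Suppose that their tail integrals $L_m$ satisfy (4) for $i<j$ and $\underline v\le u<u'$, and that $L_0>0$ on $[\underline v,\bar v)$. If*

$$\rho_N\ge\underline v,\qquad \rho_m\ge\rho_{m+1}+\int_{\rho_{m+1}}^\infty(1-e^{-\lambda_m})\quad(0\le m<N),$$

*then $\rho_0\ge r\bigl(\sum_{m<N}\lambda_m\bigr)$.*

### Step 4: The stationary bound

The next lemma is in substance Kertz's (1986) bound for the i.i.d. limit. I include a short proof, which also identifies the worst case.

**Lemma 4.** *For $\Lambda$ as in Step 3, $r=r(\Lambda)$, and every $z\in(0,1]$,*

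$$\int_{\underline v}^{\bar v}(1-e^{-\Lambda})\le\beta(z)(r-\underline v)+J(z)(\bar v-r).$$

### Completing the proof

If $\mathcal G_0=\mathcal G_\infty$, Lemma 1 gives $\mathcal V\le\mathcal G_0=\mathcal R$, and we are done.

Otherwise take $\underline v=\mathcal G_\infty$, $\bar v=\mathcal G_0$, and any $N$ with $\mathcal G_{N-1}>\mathcal G_\infty$. By Lemmas 1 and 2, Lemma 3 applies with $\rho_m=\mathcal R_m$. The right side of Lemma 4 increases in $r$, since $\beta(z)>1\ge J(z)$. Therefore

$$\int_{\mathcal G_\infty}^{\mathcal G_0}\Bigl(1-\prod_{m<N}e^{-\lambda_m}\Bigr)\le\beta(z)(\mathcal R-\mathcal G_\infty)+J(z)(\mathcal G_0-\mathcal R).$$

Let $B\to\infty$, and then let $N$ grow to include every stage with $\mathcal G_m>\mathcal G_\infty$. The other stages have $F_m=1$ on the range of integration. By Lemma 1,

$$\mathcal V-\mathcal G_\infty\le\beta(z)(\mathcal R-\mathcal G_\infty)+J(z)(\mathcal G_0-\mathcal R).$$

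Taking $z=1$ gives $\mathcal V\le\mathcal R/\alpha$. Taking $z=z^*$ gives $\mathcal V-\mathcal R\le b(\mathcal G_0-\mathcal G_\infty)$. ∎

## 5. Applications

**Selling an asset.** Offers are bounded and i.i.d., and each successive offer is costlier or slower to obtain on a known schedule. The right to recall rejected offers raises the seller's value by at most $1/\alpha-1\approx34\%$. No assumption on the shape of the offer distribution is needed.

**A limited pool.** There are $n$ ex ante identical, independent alternatives. Each search draws one uniformly, at a constant cost, and repeated draws are useless. Then $p_m=1-m/n$ and Theorem 1 applies.

**Hiring with optional interviews.** Under a depleting technology, a firm may hire an applicant without an interview, as in Doval (2018), or after any number of interviews. Its optimal policy need not have an index form. It still secures α times the optimum by handling one batch at a time, with standards given by the scalar recursion of Lemma 1.

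In each case the DM must start with no arms. An incumbent paying 1, followed by one free search that finds a reward $H$ with probability $1/H$, gives a ratio tending to 1/2 as $\delta\to1$ and $H\to\infty$.

## 6. Extensions

### Extension 1: Random deterioration

Return to general technologies. Let $\mathcal V(\omega,M)$ be the optimal payoff with no arms in hand and an option to retire for $M$. The search index at $\omega$ is the smallest $M\ge0$ with $\mathcal V(\omega,M)=M$.

The technology *brings no good news* if $\mathcal V(\omega',M)\le\mathcal V(\omega,M)$ for all $M\ge0$ whenever $\omega'$ can follow $\omega$.

**Theorem 3.**

1. *If the technology brings no good news, then $\mathcal R\ge\mathcal V/2$.*
2. *The constant 1/2 is best possible, even with free search and i.i.d. arms from a pool of random size.*
3. *If the search index is only assumed to be nonincreasing along every path, $\mathcal R/\mathcal V$ can be arbitrarily small.*

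Part 1 uses the threshold of Samuel-Cahn (1984). Part 2 parallels the random-horizon bound of Alijani et al. (2020).

### Extension 2: Failed searches that also deplete

Modify the definition of a depleting technology so that $m$ counts all past searches, successful or not.

**Proposition 2.** *In this model $\mathcal R\ge(1-1/e)\mathcal V$. The infimum of $\mathcal R/\mathcal V$ is at most $e/(e+1)\approx0.731$, which is below $\alpha$.*

I have not determined the exact constant for this variant.

## Conclusions

For a DM who starts with no arms, the worst-case share of the optimum that replacement retains depends on how search changes over time.

| Search technology | Exact guarantee |
|---|---|
| Replacement value never falls | $1$ |
| Depleting | $\alpha\approx0.745$ |
| Brings no good news | $1/2$ |
| Nonincreasing search index only | $0$ |

## Appendix

### Proof of Lemma 1

Take independent variables $Y_j\sim F_j$ and let $Z_m=\sup_{j\ge m}Y_j$. Then $Z_m\le\mathcal G_m$, and $Z_m$ has distribution function $\Phi_m=\prod_{j\ge m}F_j$. With batches $x_1,\dots,x_n$ in hand, set

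$$\Psi=\mathbb E\max\{X_{x_1},\dots,X_{x_n},Z_m\},$$

with all variables independent. I show that $\Psi$ is a supersolution.

For an action on batch $i$, condition on the maximum $M$ of the other variables and apply (1).

For a search, condition on $M=\max\{0,X_{x_1},\dots,X_{x_n}\}$. Let $g(M)=\mathbb E\max\{Z_m,M\}$, and let $X\sim\varphi$ be independent of the rest. We need

$$g(M)\ge-(1-\delta)c_m+\delta(1-p_m)g(M)+\delta p_m\,\mathbb E\max\{X,Z_{m+1},M\}.$$

This rearranges to

$$g(M)\ge-(1-\delta_m)c_m+\delta_m\,\mathbb E\max\{X,Z_{m+1},M\}.$$

For $M\ge\mathcal G_m$ it reads $M\ge T_m(M)$, which holds. For $M<\mathcal G_m$ it holds with equality: the two sides agree at $\mathcal G_m$, and below $\mathcal G_m$ both have right derivative $\Phi_m=\delta_m\varphi\,\Phi_{m+1}$.

So the optimal payoff at stage $m$, with no arms in hand, is at most $\mathbb EZ_m\le\mathcal G_m$. This proves the bound on $\mathcal V$ and shows that $\mathcal R_m\le\mathcal G_m$.

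Equation (2) rearranges to $\mathcal R_m=\max\{0,T_m(\mathcal R_{m+1})\}$. Since $\mathcal R_{m+1}\le\mathcal G_{m+1}\le\mathcal G_m$, equation (3) gives the stated recursion. If $\mathcal G_m=0$, both sides of the recursion are zero.

Finally, suppose $\mathcal G_\infty>0$. Then (3) gives $T_m(\mathcal G_\infty)\ge\mathcal G_\infty$, so

$$\mathcal G_\infty-\mathcal R_m\le T_m(\mathcal G_\infty)-T_m(\mathcal R_{m+1})\le\delta\,(\mathcal G_\infty-\mathcal R_{m+1})^+ .$$

Iterating gives $\mathcal R_m\ge\mathcal G_\infty$. ∎

### Proof of Lemma 2

Since $B\ge1$, on $[0,\mathcal G_i)$ we have

$$\lambda_i\ge\min\{1,-\log(\delta_i\varphi)\}\ge1-F_i.$$

By (3), $L_i(\mathcal G_j)\ge T_i(\mathcal G_j)-\mathcal G_j$. Use $T_j(\mathcal G_j)=\mathcal G_j$ to eliminate $h(\mathcal G_j)$:

$$T_i(\mathcal G_j)-\mathcal G_j=\Bigl(\frac{\delta_i}{\delta_j}-1\Bigr)\mathcal G_j+\delta_i\Bigl(\frac{1-\delta_j}{\delta_j}c_j-\frac{1-\delta_i}{\delta_i}c_i\Bigr)\ge\mathcal G_j\log\frac{\delta_i}{\delta_j}.$$

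The inequality uses $\delta_j\le\delta_i$ and $c_j\ge c_i\ge0$.

For $u<\mathcal G_j$ we have $\lambda_j(u)-\lambda_i(u)=\log(\delta_i/\delta_j)\ge0$. Hence

$$L_i(u)-L_j(u)=L_i(\mathcal G_j)-(\mathcal G_j-u)\log\frac{\delta_i}{\delta_j}\ge0 .$$

It follows that $\lambda_iL_j\le\lambda_jL_i$ on $[0,\mathcal G_j)$. The ratio $L_j/L_i$ is locally Lipschitz there, with derivative $(\lambda_iL_j-\lambda_jL_i)/L_i^2\le0$ almost everywhere. This gives (4) when $u'<\mathcal G_j$. When $u'\ge\mathcal G_j$, the left side of (4) is zero. ∎

### Proof of Lemma 3

Let $K=\sum_{m<N}L_m$. Define $w$ on $[0,N]$ by

$$w(N)=\underline v,\qquad w'=-L_m(w)\ \text{ on }[m,m+1].$$

The function $w$ is nonincreasing. It stays below $\bar v$ because each $L_m$ is Lipschitz and vanishes at $\bar v$.

*First claim: $w(m)\le\rho_m$.* For $a\ge\underline v$ and $\tau\ge0$, put

$$\zeta(\tau)=a+\int_a^\infty(1-e^{-\tau\lambda_m}).$$

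The integrand lies in $[0,1]$ and has total mass $\zeta-a$. Because $\lambda_m$ is nonincreasing,

$$\int_a^\infty\lambda_m(1-e^{-\tau\lambda_m})\le\int_a^{\zeta}\lambda_m .$$

Therefore $\zeta'=\int_a^\infty\lambda_me^{-\tau\lambda_m}\ge L_m(\zeta)$. Taking $a=w(m+1)$, comparison for Lipschitz differential equations gives $w(m)\le\zeta(1)$. Since $\zeta(1)$ is nondecreasing in $a$, the claim follows by backward induction.

*Second claim: $w(0)\ge r(\sum_m\lambda_m)$.* Let $\theta_m(t)$ be the length of $[m,m+1]\cap[t,N]$, which is nondecreasing in $m$. For $u<\bar v$, define

$$f(t,u)=\frac{\sum_m\theta_m(t)L_m(u)}{K(u)} .$$

This is the share of the surplus above $u$ that is still to come at time $t$. For $u<u'<\bar v$, condition (4) gives

$$K(u)K(u')\bigl[f(t,u')-f(t,u)\bigr]=\sum_{i<j}\bigl(\theta_j(t)-\theta_i(t)\bigr)\bigl[L_j(u')L_i(u)-L_j(u)L_i(u')\bigr]\le0 .$$

So $f$ is nonincreasing in $u$. For $m\le t<t'\le m+1$ we have $w(t')\le w(t)$, and thus

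$$f(t,w(t))-f(t',w(t'))\le f(t,w(t))-f(t',w(t))=(t'-t)\frac{L_m(w(t))}{K(w(t))}.$$

Sum over a partition of $[0,N]$ that contains the integers, and let its mesh tend to zero. Since $f(0,\cdot)=1$ and $f(N,\cdot)=0$,

$$1\le\int_0^N\frac{-w'(t)}{K(w(t))}\,dt=\int_{\underline v}^{w(0)}\frac{du}{K(u)} .$$

This proves the second claim, and hence the lemma. ∎

### Proof of Lemma 4

Write $\beta=\beta(z)$. Let $y$ solve $y'=J(y)-\beta$ with $y(0)=z$. By the definition of $\beta$, it decreases to $y(1)=0$. Define

$$\hat y(u)=y\Bigl(\int_u^r\frac{dv}{K(v)}\Bigr)\ \text{ on }[\underline v,r],\qquad \hat y(u)=z\ \text{ on }[r,\bar v].$$

Concavity of $1-e^{-\Lambda}$ in $\Lambda$ gives

$$1-e^{-\Lambda}\le J(\hat y)+\hat y\Lambda,\qquad\text{with equality if }\Lambda=-\log\hat y. \tag{5}$$

On $[\underline v,r]$ we have $(\hat yK)'=\beta-J(\hat y)-\hat y\Lambda$ almost everywhere, and $\hat y(\underline v)=0$. So the right side of (5) integrates to $\beta(r-\underline v)-zK(r)$ on that interval. On $[r,\bar v]$ it integrates to $J(z)(\bar v-r)+zK(r)$. Adding the two proves the lemma. ∎

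### Proof of Theorem 2

*The worst stationary stream.* Take $\underline v=0$, $\bar v=1$ and $z\in(0,1)$. With $y$ as above, let

$$A=-\log z,\qquad \chi(t)=\exp\Bigl(-\int_0^t\log y\Bigr).$$

The function $\chi$ is bounded on $[0,1]$ because $y$ vanishes linearly at 1. Choose $r\in(0,1)$ with $r=A(1-r)\int_0^1\chi$, and put $u(t)=A(1-r)\int_t^1\chi$. Define

$$\Lambda^*(u(t))=-\log y(t)\ \ (0\le t<1),\qquad \Lambda^*=A\ \text{ on }[r,1),\qquad \Lambda^*=0\ \text{ on }[1,\infty).$$

Then $\Lambda^*$ is nonincreasing, and its tail integral satisfies $K(u(t))=A(1-r)\chi(t)=-u'(t)$. Hence $\int_{u(t)}^r dv/K=t$. So $r=r(\Lambda^*)$, and (5) holds with equality. The computation in Lemma 4 gives

$$W(\Lambda^*):=\int_0^1(1-e^{-\Lambda^*})=\beta(z)r+J(z)(1-r).$$

Thus $r/W\le1/\beta(z)$, which tends to $\alpha$ as $z\to1$. At $z=z^*$ we get $W-r=b$.

Let $\Lambda$ be $\Lambda^*$ capped at a large constant. By monotone convergence, this changes $W$ and $r$ arbitrarily little. It now suffices to construct instances with $\mathcal G_0\le1$ in which, asymptotically, $\mathcal V\ge W(\Lambda)$ and every $k$-list policy earns at most $r(\Lambda)$. From here on, $K$ is the tail integral of $\Lambda$.

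*The instances.* Let $\delta=e^{-1/N^3}$ and $c_m=0$. Let $p_m=1$ for $m<N$ and $p_m=0$ afterwards. Each success brings a copy of one ordinary arm. Its successive rewards are deterministic, nonincreasing and in $[0,1]$, and exactly $n(v)=\lceil N^2\Lambda(v)\rceil$ of them exceed $v$.

Clearly $\mathcal G_0\le1$. A fresh arm has $\varphi(v)=\delta^{n(v)}$. Every arm, fresh or used, satisfies

$$1-\varphi_x\le\varepsilon:=1-\delta^{n(0)}=O(1/N).$$

The DM can search $N$ times and then collect the rewards in decreasing order. So

$$\mathcal V\ge\delta^N\int_0^1\bigl(1-\delta^{Nn(v)}\bigr)dv\longrightarrow W(\Lambda).$$

Under replacement, $\mathcal R_N=0$ and, uniformly in $m<N$,

$$\mathcal R_m=\delta h(\mathcal R_{m+1})=\mathcal R_{m+1}+K(\mathcal R_{m+1})/N+O(N^{-2}).$$

This is Euler's scheme for $\dot w=K(w)$ with $w(0)=0$. Since $K$ is Lipschitz, $\mathcal R_0\to r(\Lambda)$.

*A list adds little.* With arms $S$ in hand at stage $m$, let

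$$\Psi=(1+k\varepsilon)\mathcal R_m+\sum_{x\in S}\sigma_x(\mathcal R_m).$$

Pulls satisfy the supersolution inequality by (1), and a search at stage $N$ finds nothing. Consider a search at stage $m<N$ that keeps $S'\subseteq S$ with $|S'|\le k$. Each $\sigma_x$ is $\varepsilon$-Lipschitz and $\mathcal R_m\ge\mathcal R_{m+1}$. So the discounted next value of $\Psi$ is at most

$$\delta h(\mathcal R_{m+1})+k\varepsilon\mathcal R_{m+1}+\sum_{x\in S'}\sigma_x(\mathcal R_m)+k\varepsilon(\mathcal R_m-\mathcal R_{m+1})\le\Psi .$$

Thus every $k$-list policy earns at most $(1+k\varepsilon)\mathcal R_0$, which tends to $r(\Lambda)$. ∎

### Proof of Theorem 3

*Part 1.* Let $\omega_0$ be the initial state. By continuity, some $M\ge0$ satisfies $\mathcal V(\omega_0,M)=2M$. Put $D(\omega)=\mathcal V(\omega,M)-M$. Because there is no good news, $0\le D\le M$ at every reachable state.

Let $U(S,\omega)\ge M$ be the optimal payoff with batches $S$ and the option to retire for $M$. In the problem with one extra batch $x$, the function $\sigma_x(M)+U(S,\omega)$ is a supersolution. Indeed, for an action on $x$, inequality (1) gives

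$$\pi+\sum_{x'}Q(x'|x,a)\,\bigl(\sigma_{x'}(M)+U\bigr)\le h_x(M)+|Q|(U-M)\le\sigma_x(M)+U .$$

Every other action only discounts the nonnegative term $\sigma_x(M)$.

Therefore $U(\{x\},\omega')\le h_x(M)+D(\omega')$. Since $h_x$ is 1-Lipschitz and $D(\omega')\le M$, this is at most $h_x(D(\omega'))+M$. The Bellman equation for $\mathcal V(\omega,M)$ now gives

$$D(\omega)\le\max\bigl\{0,\ -(1-\delta)c(\omega)+\delta\,\mathbb E_\omega h_x(D(\omega'))\bigr\}.$$

Iterating the monotone contraction (2) yields $D(\omega)\le\mathcal R(\omega)$. Hence $\mathcal R\ge M=\mathcal V(\omega_0,M)/2\ge\mathcal V/2$.

*Part 2.* Search is free and arms pay constant rewards. While the pool lasts, a search has three outcomes:

- with probability $\gamma$, it finds nothing and the pool is exhausted;
- with probability $\gamma/H$, it finds an arm paying $H>1$;
- otherwise, it finds an arm paying 1.

This technology brings no good news. At the value 1, the right side of (2) equals $\delta(1-\gamma/H)<1$, so $\mathcal R\le1$.

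A DM who keeps her arms can search until she finds $H$ or exhausts the pool. As $\delta\to1$, her payoff tends to $2H/(H+1)-\gamma$. Let $H\to\infty$ and $\gamma\to0$.

*Part 3.* Search is free and there are stages $n=1,\dots,N$. Let $\eta=2^{-N-2}$. A search at stage $n$ has three outcomes:

- with probability $1/2$, it finds an arm paying $2^n$ and moves to stage $n+1$, where stage $N+1$ means exhaustion;
- with probability $\eta$, it finds an arm paying $2^{N+1}$ and exhausts the pool;
- otherwise, it finds nothing and exhausts the pool.

For $\delta$ near 1, the number $G=\delta\eta2^{N+1}/(1-\delta+\delta\eta)$ exceeds $2^N$. The search index then equals $G$ at every stage before exhaustion, and zero afterwards.

Backward induction in (2) bounds the replacement value at stage $n$ by $2^{n-1}+1$, so $\mathcal R\le2$. As $\delta\to1$, searching until exhaustion and then using the best arm yields at least $\sum_{n=1}^N2^n2^{-n-1}=N/2$. ∎

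### Proof of Proposition 2

*Lower bound.* Treat each search as a sure success whose batch is empty with probability $1-p_m$. The formula for $\mathcal G_m$ is unchanged. The proof of Lemma 1 applies with $\delta_m$ replaced by $\delta$ and $\varphi$ by $1-p_m(1-\varphi)$.

Assume $\mathcal G_0>0$, since otherwise $\mathcal V=0$. This time take $\lambda_m=1-F_m$, so that $1-e^{-\lambda_m}\le1-F_m$. For $u<\mathcal G_m$,

$$\frac{L_m(u)}{\lambda_m(u)}=\frac{\delta(h(u)-u)-(1-\delta)(u+c_m)/p_m}{(1-\delta)/p_m+\delta(1-\varphi(u))}.$$

This is nonincreasing in $m$, which gives (4) as at the end of the proof of Lemma 2. For any $N$ with $\mathcal G_{N-1}>0$, Lemma 3 with $\underline v=0$ and $\bar v=\mathcal G_0$ gives $\mathcal R\ge r:=r(\sum_{m<N}\lambda_m)$.

Let $W_N=\int_0^\infty(1-\prod_{m<N}F_m)$. The union bound gives $W_N\le u+K(u)$ for every $u\ge0$. So either $r\ge W_N$, or

$$1=\int_0^r\frac{du}{K(u)}\le\log\frac{W_N}{W_N-r}.$$

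In both cases $r\ge(1-1/e)W_N$. Let $N$ grow and apply Lemma 1.

*Upper bound.* Search is free, $p_0=1$, $p_1=\dots=p_N=1/N$, and $p_m=0$ afterwards. With $q=1/(e-1)$, an arm pays $H$ forever with probability $q/H$ and pays 1 forever otherwise. Take limits in the order $\delta\to1$, $H\to\infty$, $N\to\infty$.

Using all the searches and keeping the best arm yields $1+2q$ in the limit. Under replacement, after the first two limits,

$$\mathcal R_m=\mathcal R_{m+1}+\bigl(q+(1-\mathcal R_{m+1})^+\bigr)/N\qquad(1\le m\le N),$$

with $\mathcal R_{N+1}=0$. Hence $\mathcal R_1\to(1+q)(1-1/e)=1$ and $\mathcal R_0\to1+q$. The limiting ratio is at most $(1+q)/(1+2q)=e/(e+1)$. ∎
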